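\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\APCE}{\mathsf{APCE}}
\newcommand{\APCEp}{\mathsf{APCEp}}
\DeclareMathOperator{\core}{core}
\allowdisplaybreaks

\title{\bf Sharp Evaluation of Algorithm-Assisted Human Decisions:\\
Principal Causal Effects with Many Decision Levels\\ and Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an algorithmic recommendation helps a human decision-maker depends on
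whose decisions it changes. Average principal causal effects measure this change
within strata of joint potential outcomes. Imai, Jiang, Greiner, Halen and Shin
showed that, for a binary decision and a monotone binary outcome, a randomized
experiment identifies these effects up to the sizes of the strata. For an
ordinal decision, they assumed that confounding of the decision is absent or
exactly specified. We derive one explicit formula for the sharp bounds on these
effects. It holds for any finite number of decisions and outcome values, any set
of admissible strata, arbitrary covariates, and a class of restrictions on
confounding that includes no restriction at all. For monotone binary outcomes
the class also includes unconfoundedness, and the formula gives a sharp
one-parameter sensitivity analysis that is computable in cubic time. We also
give a necessary and sufficient graphical condition for the experiment alone to
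identify the sign of an effect. With three or more decision levels, the
condition fails for every preventable stratum. On the published counts from a
pretrial risk assessment experiment, the sharp bounds for these strata are
$[-1,1]$ when confounding is unrestricted. We illustrate how a limit on
confounding narrows them.
\end{abstract}

\section{Introduction}

Judges, physicians and teachers now often see the output of an algorithm before
they decide. Randomizing access to that output reveals whether it changes their
decisions. To learn whether it improves them, one must also know which cases are
affected. A higher bail amount is useful when it prevents a new crime, and it is
a needless burden when a lower amount would have been enough.

\citet{imai2023} formalized this question with principal stratification
\citep{frangakis2002}. They group cases by the joint values of their potential
outcomes and define the average principal causal effect ($\APCE$) as the effect
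of the recommendation on the decision within a group. Their Theorem~1 concerns a
binary decision and a monotone binary outcome. It expresses each $\APCE$ as an
identified numerator divided by the unknown size of the stratum, so that its
sign is identified and its magnitude can be bounded. The decision in their
application, however, is ordinal. For that case, their Theorem~5 assumes that
the decision is unconfounded given the covariates, although the judge has
information that the analyst lacks. Their sensitivity analyses require either a
bivariate probit model or the exact values of many unknown functions.

In this paper, we determine the identified set of the $\APCE$ with any finite
number of decision levels and without unconfoundedness. The difficulty is that
the numerator is no longer identified and varies together with the denominator.
We prove that there is nevertheless no trade-off between the two. An extreme
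value of the effect can always be reached by making the numerator extreme first
and adjusting the denominator afterwards. The result is an explicit formula for
the sharp bounds (Theorem~\ref{thm:main}), which follows from a description of
the joint identified set of all decision probabilities in a stratum
(Theorem~\ref{thm:joint}). We then characterize when the sign is identified
(Theorem~\ref{thm:sign}), and evaluate the formula for ordinal decisions under
unrestricted and limited confounding (Theorems~\ref{thm:ordinal}
and~\ref{thm:sens}). The five identification theorems of \citet{imai2023} are
special cases.

The closest subsequent results concern binary decisions or assume
unconfoundedness. \citet{ichino2026} carry the binary theorem over to regression
discontinuity designs and relax the exclusion restriction.
\citet{benmichael2025} identify and bound differences in classification risk for
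a binary decision, using one potential outcome. \citet{koch2025,koch2026} allow
many decisions and general support restrictions, and characterize identification
when the decision is unconfounded. In the instrumental variable literature,
\citet{song2024} characterize the identified set for the distribution of the
strata. We use their device of treating each arm separately and then joining the
arms, but our target involves the joint distribution of strata and potential
decisions. Sharp bounds in discrete causal models can also be obtained
numerically by mathematical programming
\citep{balke1997,duarte2024,hashimoto2026}, and a recent preprint studies the
estimation of such bounds for effects within principal strata.\footnote{%
``Efficient Estimation of Sharp Bounds in a Class of Potential Outcomes
Models,'' arXiv:2612.38350.} Our contribution is to solve the program for the
$\APCE$ analytically, for all numbers of decisions at once.

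Our main tool is supermodularity, which \citet{galichon2011} used for partial
identification in models with multiple equilibria. Theorem~\ref{thm:main} is a
two-sample counterpart of the rule for conditioning a 2-monotone lower
probability \citep{wasserman1990,fagin1991}. That rule bounds one conditional
probability. Here we bound a difference of two, taken under distributions that
must share the same unknown stratum proportions.

\section{The Pretrial Public Safety Assessment Experiment}
\label{sec:data}

The experiment of \citet{imai2023} took place in Dane County, Wisconsin. The
Public Safety Assessment (PSA) was shown to the judge in an essentially random
half of first appearance hearings. The decision was coded as a signature bond
($D=0$), a small cash bond ($D=1$) or a large cash bond ($D=2$). The binary
outcomes were failure to appear (FTA), new criminal activity (NCA) and new
violent criminal activity (NVCA). Table~\ref{tab:data} gives the counts.

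\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
& \multicolumn{3}{c}{Without PSA (943 cases)} & \multicolumn{3}{c}{With PSA (948 cases)}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
& $D=0$ & $D=1$ & $D=2$ & $D=0$ & $D=1$ & $D=2$\\
\midrule
Cases & 705 & 132 & 106 & 705 & 130 & 113\\
FTA & 218 & 42 & 16 & 221 & 45 & 16\\
NCA & 211 & 39 & 14 & 202 & 40 & 17\\
NVCA & 36 & 10 & 3 & 44 & 10 & 6\\
\bottomrule
\end{tabular}
\caption{Cases and Outcomes by Arm and Decision, from Table~1 of \citet{imai2023}.}
\label{tab:data}
\end{table}

Two features of this study motivate our analysis. The decision has more than two
levels. In addition, the judge reads a police affidavit and may hear about the
arrestee's ties to the community, neither of which appears in the data.

\section{The Proposed Methodology}

We begin with general finite sets of decisions and outcomes. Sections
\ref{sec:ordinal} and~\ref{sec:sens} specialize to an ordinal decision with a
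monotone binary outcome.

\subsection{The Setup}

Let $Z\in\{0,1\}$ indicate provision of the recommendation, and let $X$ denote
pre-treatment covariates with values in a standard Borel space. Decisions lie in
$\cD=\{0,\ldots,k\}$ with $k\ge1$, and outcomes lie in a finite set $\cY$. The
potential decisions are $D(z)$ and the potential outcomes are $Y(z,d)$. We
observe $X$, $Z$, $D=D(Z)$ and $Y=Y(Z,D)$, and write
\[
p_z(d,y\mid x)=\Pr(D=d,Y=y\mid Z=z,X=x),\qquad p_z(d\mid x)=\sum_y p_z(d,y\mid x).
\]

\begin{assumption}[Randomization]\label{as:rand}
$\{D(0),D(1),(Y(z,d))_{z,d}\}\ind Z\mid X$, and $0<\Pr(Z=1\mid X)<1$.
\end{assumption}

\begin{assumption}[Exclusion Restriction]\label{as:excl}
$Y(0,d)=Y(1,d)$ for every $d$. The common value is denoted by $Y(d)$.
\end{assumption}

The principal stratum is $R=(Y(0),\ldots,Y(k))$. It takes values in a known set
$\cR\subseteq\cY^{k+1}$, which may be all of $\cY^{k+1}$. Let
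$\cR_{dy}=\{\rho\in\cR:\rho_d=y\}$ be the set of strata consistent with
observing $(D,Y)=(d,y)$. The following choice of $\cR$, a form of monotone
treatment response \citep{manski1997}, is imposed only where stated.

\begin{assumption}[Monotonicity]\label{as:mono}
$\cY=\{0,1\}$, and $\cR$ is the set of all nonincreasing vectors.
\end{assumption}

Under Assumption~\ref{as:mono} we label each stratum by its number of ones. Then
$\cR=\{0,\ldots,k+1\}$ and $Y(t)=\bone\{R>t\}$. Stratum $0$ is safe, stratum
$k+1$ is risky, and strata $1,\ldots,k$ are preventable.

\subsection{Causal Quantities of Interest}

Fix a stratum $r\in\cR$ with $\Pr(R=r)>0$. For $S\subseteq\cD$, write
$S^c=\cD\setminus S$ and define
\begin{equation}\label{eq:apce}
\APCE(S,r)=\Pr\{D(1)\in S\mid R=r\}-\Pr\{D(0)\in S\mid R=r\}
=\frac{n_1(S)-n_0(S)}{\pi},
\end{equation}
where $n_z(S)=\Pr\{D(z)\in S,R=r\}$ and $\pi=\Pr(R=r)$. Throughout, a vector $v$
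is identified with the set function $v(A)=\sum_{e\in A}v(e)$.

Definition~\eqref{eq:apce} covers all the principal effects of \citet{imai2023}.
Their three binary effects have $k=1$ and $S=\{1\}$. Their $\APCE(d,r)$ has
$S=\{d\}$. Their effect for preventable cases, $\APCEp(r)$, has
$S=\{r,\ldots,k\}$.

A law of $(X,Z,D(0),D(1),R)$ is \emph{compatible} if it satisfies the stated
assumptions and reproduces the observed distribution. The \emph{identified set}
of a quantity is the set of its values over compatible laws. For the
ratio~\eqref{eq:apce}, only laws with $\pi>0$ are included.

\subsection{Nonparametric Identification}
\label{sec:main}

We express knowledge about confounding through lower bounds on the composition
of the cases that receive each decision. A set function $g$ is
\emph{supermodular} if $g(A\cup A')+g(A\cap A')\ge g(A)+g(A')$ for all $A,A'$,
and \emph{submodular} if $-g$ is supermodular.

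\begin{assumption}[Restriction on Confounding]\label{as:conf}
For every $z$, $d$ and $A\subseteq\cR$, and almost every $x$,
\[
\Pr\{D(z)=d,\ R\in A\mid X=x\}\ \ge\ B_{zd}(A\mid x).
\]
The functions $B_{zd}$ are chosen by the analyst and may depend on the observed
distribution. They are nonnegative, measurable in $x$ and supermodular in $A$,
with $B_{zd}(\emptyset\mid x)=0$, $B_{zd}(\cR_{dy}\mid x)=p_z(d,y\mid x)$ for
every $y$, and $B_{zd}(\cR\mid x)=p_z(d\mid x)$.
\end{assumption}

This assumption need not restrict anything. Under Assumptions~\ref{as:rand}
and~\ref{as:excl}, it always holds with
\begin{equation}\label{eq:free}
B_{zd}(A\mid x)=\sum_{y}p_z(d,y\mid x)\,\bone\{\cR_{dy}\subseteq A\},
\end{equation}
which is supermodular because each indicator is. We call this choice
\emph{unrestricted confounding}. Section~\ref{sec:sens} gives choices that
tighten it all the way to unconfoundedness.

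Let $\cR^-=\cR\setminus\{r\}$. For $A\subseteq\cR^-$ and
$T,S_0,S_1\subseteq\cD$, define
\begin{align}
C_z(A,T\mid x)&=\sum_{d\in T}B_{zd}(A\cup\{r\}\mid x)+\sum_{d\notin T}B_{zd}(A\mid x),\label{eq:C}\\
\kappa(S_1,S_0\mid x)&=1-\max_{A\subseteq\cR^-}
\bigl\{C_0(A,S_0\mid x)+C_1(\cR^-\setminus A,S_1^c\mid x)\bigr\},\label{eq:kappa}
\end{align}
and let $\kappa(S_1,S_0)=\E\{\kappa(S_1,S_0\mid X)\}$. These quantities are
identified. To interpret them, note that $C_z(A,T\mid x)$ is a lower bound on
the conditional probability that either $R\in A$, or $R=r$ and $D(z)\in T$. In
\eqref{eq:kappa} the other strata are split between the arms, so that each is
counted once. The two probabilities being bounded therefore sum to
$1-\{n_1(S_1)-n_0(S_0)\}$ after averaging over $X$. Thus $\kappa(S_1,S_0)$ is an
upper bound on $n_1(S_1)-n_0(S_0)$. Our main result is that three values of
$\kappa$ determine each endpoint of the identified set.

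\begin{theorem}[Sharp Bounds]\label{thm:main}
Under Assumptions~\ref{as:rand}, \ref{as:excl} and~\ref{as:conf}, for every
$S\subseteq\cD$ the identified set of $\APCE(S,r)$ is the closed interval
$[-U(S^c),\,U(S)]$, where
\[
U(S)=\begin{cases}
\dfrac{\kappa(S,S)}{\kappa(S,S)-\kappa(\emptyset,S)-\kappa(S,\cD)} & \text{if }\kappa(S,S)>0,\\[3ex]
\dfrac{\kappa(S,S)}{\kappa(S,\emptyset)+\kappa(\cD,S)-\kappa(S,S)} & \text{if }\kappa(S,S)\le0,
\end{cases}
\]
and $0/0$ is read as $-1$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. The theorem requires no monotonicity,
no ordering of the decisions, and no overlap condition on the decision.
Covariates enter only through the three averages, even though the target is a
ratio. Sharpness holds because a single law attains all three values, which is a
case of the following stronger result.

\begin{theorem}[Joint Identified Set]\label{thm:joint}
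Under Assumptions~\ref{as:rand}, \ref{as:excl} and~\ref{as:conf}, the identified
set of $(n_0,n_1)\in\mathbb{R}^{\cD}\times\mathbb{R}^{\cD}$ is
\[
\bigl\{(n_0,n_1):\ n_0(\cD)=n_1(\cD),\ \
n_1(S_1)-n_0(S_0)\le\kappa(S_1,S_0)\text{ for all }S_0,S_1\subseteq\cD\bigr\}.
\]
For any family of pairs $(S_1,S_0)$ that is totally ordered by componentwise
inclusion, one compatible law attains equality for every pair in the family.
\end{theorem}

Appendix~\ref{app:joint} contains the proof. Dividing by $\pi=n_0(\cD)$ gives
the joint identified set of the decision distributions in stratum $r$ with and
without the recommendation, and hence of all the effects $\APCE(\{d\},r)$
together.

We next ask when the experiment alone determines the sign of an effect. Let
$\mathcal G_r$ be the graph with vertex set $\cD\times\cY$ in which $(d,y)$ and
$(d',y')$ are adjacent if some $\rho\in\cR^-$ has $\rho_d=y$ and $\rho_{d'}=y'$.
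We say that $r$ \emph{separates} $S$ if no path in $\mathcal G_r$ joins a vertex
$(d,r_d)$ with $d\in S$ to a vertex $(d',r_{d'})$ with $d'\notin S$.

\begin{theorem}[Identification of the Sign]\label{thm:sign}
Let $\emptyset\ne S\subsetneq\cD$. The observed distribution determines the sign
of $\APCE(S,r)$ for every law satisfying Assumptions~\ref{as:rand}
and~\ref{as:excl} with $\pi>0$ if and only if $r$ separates $S$. In that case,
\begin{equation}\label{eq:sign}
\APCE(S,r)=\frac{1}{\pi}\sum_{(d,y)\in K}\E\{p_1(d,y\mid X)-p_0(d,y\mid X)\},
\end{equation}
where $K$ is the union of the components of $\mathcal G_r$ that contain a vertex
$(d,r_d)$ with $d\in S$.
\end{theorem}

\begin{corollary}[Signs under Monotonicity]\label{cor:sign}
Under Assumption~\ref{as:mono}, every stratum separates $\{1\}$ when $k=1$. When
$k\ge2$, stratum $r$ separates a nonempty proper subset $S$ if and only if
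either $r=0$ and $\{0\}\in\{S,S^c\}$, or $r=k+1$ and $\{k\}\in\{S,S^c\}$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:sign}. With $k=1$,
Equation~\eqref{eq:sign} gives Theorem~1 of \citet{imai2023}, and it gives their
Theorem~3 once the risky stratum is removed from $\cR$. More generally, when
$k=1$ the strata are the edges of a bipartite graph, and the sign is identified
exactly for edges that lie on no cycle. For example, let $Y$ record the type of
offense, with $0$ for none, and suppose that detention either prevents the
offense or leaves it unchanged. The graph is then a tree, so all signs are
identified. In contrast, Corollary~\ref{cor:sign} shows that a third decision
level removes this guarantee for every preventable stratum.

\subsection{Ordinal Decision}
\label{sec:ordinal}

Under monotonicity and unrestricted confounding, the maximum in
\eqref{eq:kappa} reduces to a short list. For a preventable stratum $r$ and
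$s,t\in\cD$, define
\[
L_z^T(s\mid x)=\sum_{\substack{d\le s\\ d<r\text{ or }d\in T}}p_z(d,0\mid x),\qquad
H_z^T(t\mid x)=\sum_{\substack{d\ge t\\ d\ge r\text{ or }d\in T}}p_z(d,1\mid x).
\]
We omit the superscript when $T=\cD$. Thus $L_z(s\mid x)$ and $H_z(t\mid x)$ are
the conditional probabilities of $\{D\le s,Y=0\}$ and $\{D\ge t,Y=1\}$ in arm
$z$.

\begin{theorem}[Ordinal Decision with Unrestricted Confounding]\label{thm:ordinal}
Suppose that Assumptions~\ref{as:rand}--\ref{as:mono} hold, that $1\le r\le k$,
and that $B_{zd}$ is given by \eqref{eq:free}.
\begin{enumerate}
\item[(a)] With $T_0=S_0$ and $T_1=S_1^c$,
\[
\kappa(S_1,S_0\mid x)=1-\max_{(i,j,s,t)}\bigl\{L_i^{T_i}(s\mid x)+H_j^{T_j}(t\mid x)\bigr\}.
\]
The maximum is over the $2k+6$ tuples $(z,z,k,0)$, $(z,1-z,t,t)$ and
$(z,1-z,r,r-1)$, where $z\in\{0,1\}$ and $t\in\cD$.
\item[(b)] Suppose that, for almost every $x$, all $p_z(d,y\mid x)$ are positive
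and $L_i(s\mid x)+H_j(t\mid x)<1$ for each of these tuples with $i\ne j$. Then
the identified set of $\APCE(S,r)$ is $[-1,1]$ whenever
$\emptyset\ne S\subsetneq\cD$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ordinal}. The safe and risky strata are
covered by Theorem~\ref{thm:sens} below.

For $k\ge2$, the condition in part (b) holds whenever the two arms have the same
positive cell probabilities, because each sum then involves distinct cells and
leaves at least one out. It also holds for all sufficiently close probabilities.
A recommendation with little visible effect can therefore have any effect at all
on the preventable cases.

When the arms differ enough, the bounds are informative. Take $k=2$, $r=1$,
$S=\{1,2\}$ and no covariates. Let $p_0(0,1)=p_1(1,0)=0.5$ and let every other
cell have probability $0.1$. Part (a) gives $\kappa(S^c,S^c)=-0.3$,
$\kappa(S^c,\emptyset)=0.1$ and $\kappa(\cD,S^c)=0.2$. The sharp lower bound on
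$\APCEp(1)$ is then $1/2$. Dividing the smallest numerator, $0.3$, by the
largest stratum size, $\kappa(\cD,\emptyset)=0.7$, would give only $3/7$.

For $k=1$, the numerator of $\APCEp(1)$ is $\E\{\Delta(X)\}$, where
$\Delta(x)=H_0(0\mid x)-H_1(0\mid x)$. The sharp range
$[-\kappa(\emptyset,\cD),\kappa(\cD,\emptyset)]$ of its denominator is
\[
\E|\Delta(X)|\ \le\ \pi\ \le\ 1-\E\bigl\{\max_z p_z(0,0\mid X)+\max_z p_z(1,1\mid X)\bigr\}.
\]
Without covariates, this is the range implied by the bounds of \citet{imai2023}.

\subsection{Sensitivity Analysis}
\label{sec:sens}

Theorem~\ref{thm:ordinal}(b) shows that some limit on confounding is often
needed. We place bands on counterfactual outcome probabilities, as
\citet{rambachan2022} do for a binary decision. Write
$m_z(t\mid x)=\Pr(Y=1\mid D=t,Z=z,X=x)$.

\begin{assumption}[Bounded Confounding]\label{as:band}
There are specified measurable functions $\ell_{zd},u_{zd}$ with values in
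$[0,1]$, both equal to $m_z(d\mid x)$ at $t=d$, such that whenever
$p_z(d\mid x)>0$,
\[
\ell_{zd}(t\mid x)\ \le\ \Pr\{Y(t)=1\mid D(z)=d,X=x\}\ \le\ u_{zd}(t\mid x)
\qquad\text{for all }t\in\cD.
\]
\end{assumption}

Taking $\ell_{zd}=0$ and $u_{zd}=1$ for $t\ne d$ leaves confounding
unrestricted. If all $p_z(t\mid x)$ are positive, a one-parameter choice is
\begin{equation}\label{eq:gamma}
\ell_{zd}(t\mid x)=m_z(t\mid x)/\Gamma,\qquad
u_{zd}(t\mid x)=\min\{1,\Gamma m_z(t\mid x)\}\qquad(t\ne d),
\end{equation}
with $\Gamma\ge1$. The nonparametric sensitivity analysis of \citet{imai2023}
requires the exact values of functions $\xi_{tdz}(x)$ for all $(t,d,z)$, which
they note is impractical. In their notation, \eqref{eq:gamma} asks only that
$\xi_{tdz}(x)/\xi_{ttz}(x)$ lie in $[1/\Gamma,\Gamma]$.

We suppress $x$ in the next theorem. Under monotonicity, the bands describe the
same model after $\ell_{zd}(t)$ is replaced by $\max_{s\ge t}\ell_{zd}(s)$ and
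$u_{zd}(t)$ by $\min_{s\le t}u_{zd}(s)$. We make this replacement and set
$\ell_{zd}(-1)=1$ and $u_{zd}(k+1)=0$. Write $[a,b]$ for the set of strata
$\{a,\ldots,b\}$, which is empty if $a>b$. A \emph{run} of $A$ is a maximal
nonempty set of this form contained in $A$. Define
\begin{equation}\label{eq:band}
B_{zd}(A)=p_z(d)\sum_{\text{runs }[a,b]\text{ of }A}
\max\{\ell_{zd}(a-1)-u_{zd}(b),\,0\},
\end{equation}
with $B_{zd}=0$ if $p_z(d)=0$. The sum is the known lower probability of a
probability box \citep{troffaes2011}. Finally, let
$\beta(a,b)=\max_z\sum_dB_{zd}([a,b])$, set $V(0)=W(k+1)=0$, and define
recursively
\[
V(b+1)=\max_{0\le a\le b}\{V(a)+\beta(a,b)\},\qquad
W(a-1)=\max_{a\le b\le k+1}\{\beta(a,b)+W(b)\}.
\]

\begin{theorem}[Sharp Sensitivity Analysis]\label{thm:sens}
Suppose that Assumptions~\ref{as:rand}--\ref{as:mono} hold.
\begin{enumerate}
\item[(a)] A compatible law satisfying Assumption~\ref{as:band} exists if and
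only if, for almost every $x$, $\ell_{zd}\le u_{zd}$ on $\cD$ whenever
$p_z(d)>0$, and $V(k+2)\le1$.
\item[(b)] In that case, Assumption~\ref{as:band} is equivalent to
Assumption~\ref{as:conf} with \eqref{eq:band}, so Theorems~\ref{thm:main}
and~\ref{thm:joint} apply. For every $r\in\{0,\ldots,k+1\}$,
\begin{equation}\label{eq:dp}
\kappa(S_1,S_0\mid x)=1-\max_{0\le a\le r\le b\le k+1}\ \max_{(A_0,A_1)}
\bigl\{V(a)+W(b)+C_0(A_0,S_0)+C_1(A_1,S_1^c)\bigr\}.
\end{equation}
The inner maximum is over the four ways of assigning each of the blocks
$[a,r-1]$ and $[r+1,b]$ to one of $A_0$ and $A_1$. Evaluating \eqref{eq:dp}
takes $O(k^3)$ arithmetic operations.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:sens}. Part (a) gives all the testable
implications of the bands, and so shows which values of $\Gamma$ the observed
distribution refutes. The choice $\Gamma=1$ is unconfoundedness. It forces
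$n_z(S)=\E\{e_r(X)\sum_{d\in S}p_z(d\mid X)\}$, where the principal score
$e_r(x)=\Pr(R=r\mid X=x)$ is identified. The interval in Theorem~\ref{thm:main}
is then a single point. When $Z\ind X$, this point is the weighting formula in
Theorems~2, 4 and~5 of \citet{imai2023}.

\subsection{Fairness}

Principal fairness compares the decisions received by protected groups within a
stratum \citep{imaijiang2023}. Let $a$ and $a'$ be disjoint groups defined by
$X$, each containing members of stratum $r$ with positive probability. Let $U_a$
and $U_{a'}$ be the bounds of Theorem~\ref{thm:main} computed within the groups.
The recommendation changes the gap between the groups in
$\Pr\{D(z)\in S\mid R=r\}$ by the difference of their principal effects. The
assumptions hold separately for each $x$, so compatible laws for the two groups
can be combined freely. The identified set of this change is therefore
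\[
\bigl[-U_a(S^c)-U_{a'}(S),\ \ U_a(S)+U_{a'}(S^c)\bigr].
\]

\section{Empirical Analysis}

We illustrate the results with Table~\ref{tab:data}. The calculations treat the
sample proportions as population values and use no covariates. They describe
identifying power and are not confidence statements.

We first leave confounding unrestricted. All cells are positive. Over the three
outcomes and $r\in\{1,2\}$, the largest of the sums in
Theorem~\ref{thm:ordinal}(b) occurs for NVCA and equals
\[
L_0(2)+H_1(1)=894/943+16/948\approx0.965<1.
\]
Hence the sharp bounds on $\APCEp(1)$ and $\APCEp(2)$ are $[-1,1]$ for every
outcome.

We next impose \eqref{eq:gamma} with $\Gamma=1.25$ and consider $\APCEp(2)$ for
NCA. This is the effect of the PSA on the use of a large cash bond among cases
in which only such a bond prevents new criminal activity. The required values
are as follows.
\begin{center}
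\begin{tabular}{lcccc}
\toprule
$S$ & $\kappa(S,S)$ & $\kappa(\emptyset,S)$ & $\kappa(S,\cD)$ & $U(S)$\\
\midrule
$\{2\}$ & $0.0130$ & $-0.0117$ & $-0.0818$ & $0.12$\\
$\{0,1\}$ & $0.0135$ & $-0.0715$ & $-0.0114$ & $0.14$\\
\bottomrule
\end{tabular}
\end{center}
The identified set shrinks to about $[-0.14,\,0.12]$. This limit on confounding
excludes large effects but leaves the sign undetermined.

\section{Concluding Remarks}

We have determined what a two-arm experiment reveals about the decisions made in
a principal stratum, for any finite set of decisions and a range of restrictions
on confounding. The bounds for a binary decision and point identification under
unconfoundedness are two cases of the same formula. The identification of signs
in the binary case comes from a separation property of the strata, which
preventable cases lose once there are three decision levels.

Our proofs use two arms and a single target stratum. We make no claim of
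sharpness for pooled strata or for designs with more arms. We have also not
addressed statistical inference, which must account for the maxima in
\eqref{eq:kappa}.

\begin{thebibliography}{99}\small

\bibitem[Balke and Pearl(1997)]{balke1997}
Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with
imperfect compliance. \emph{Journal of the American Statistical Association} 92,
1171--1176.

\bibitem[Ben-Michael et~al.(2025)]{benmichael2025}
Ben-Michael, E., Greiner, D.~J., Huang, M., Imai, K., Jiang, Z. and Shin, S.
(2025). Does AI help humans make better decisions? A statistical evaluation
framework for experimental and observational studies. \emph{Proceedings of the
National Academy of Sciences} 122. arXiv:2403.12108.

\bibitem[Duarte et~al.(2024)]{duarte2024}
Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An
automated approach to causal inference in discrete settings. \emph{Journal of
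the American Statistical Association} 119, 1778--1793.

\bibitem[Edmonds(1970)]{edmonds1970}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In
\emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and
Breach.

\bibitem[Fagin and Halpern(1991)]{fagin1991}
Fagin, R. and Halpern, J.~Y. (1991). A new approach to updating beliefs. In
\emph{Uncertainty in Artificial Intelligence 6}, 347--374. Elsevier.

\bibitem[Frangakis and Rubin(2002)]{frangakis2002}
Frangakis, C.~E. and Rubin, D.~B. (2002). Principal stratification in causal
inference. \emph{Biometrics} 58, 21--29.

\bibitem[Frank(1982)]{frank1982}
Frank, A. (1982). An algorithm for submodular functions on graphs. \emph{Annals
of Discrete Mathematics} 16, 97--120.

\bibitem[Galichon and Henry(2011)]{galichon2011}
Galichon, A. and Henry, M. (2011). Set identification in models with multiple
equilibria. \emph{Review of Economic Studies} 78, 1264--1298.

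\bibitem[Hashimoto et~al.(2026)]{hashimoto2026}
Hashimoto, N., Kawakami, Y. and Tian, J. (2026). Bounds and identification of
joint probabilities of potential outcomes and observed variables under
monotonicity assumptions. arXiv:2602.18762.

\bibitem[Ichino et~al.(2026)]{ichino2026}
Ichino, A., Mealli, F. and Viviens, J. (2026). New information and human
recommendations: A framework for non-experimental evaluation. arXiv:2511.05128.

\bibitem[Imai and Jiang(2023)]{imaijiang2023}
Imai, K. and Jiang, Z. (2023). Principal fairness for human and algorithmic
decision-making. \emph{Statistical Science} 38, 317--328.

\bibitem[Imai et~al.(2023)]{imai2023}
Imai, K., Jiang, Z., Greiner, D.~J., Halen, R. and Shin, S. (2023). Experimental
evaluation of algorithm-assisted human decision-making: Application to pretrial
public safety assessment. \emph{Journal of the Royal Statistical Society, Series
A} 186, 167--189. arXiv:2012.02845.

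\bibitem[Koch and Imai(2025)]{koch2025}
Koch, B. and Imai, K. (2025). Statistical decision theory with counterfactual
loss. arXiv:2505.08908.

\bibitem[Koch and Imai(2026)]{koch2026}
Koch, B. and Imai, K. (2026). A general framework for identifying the joint
potential outcome distribution through support restrictions. arXiv:2611.31900.

\bibitem[Manski(1997)]{manski1997}
Manski, C.~F. (1997). Monotone treatment response. \emph{Econometrica} 65,
1311--1334.

\bibitem[Rambachan et~al.(2022)]{rambachan2022}
Rambachan, A., Coston, A. and Kennedy, E.~H. (2022). Robust design and
evaluation of predictive algorithms under unobserved confounding.
arXiv:2212.09844.

\bibitem[Shapley(1971)]{shapley1971}
Shapley, L.~S. (1971). Cores of convex games. \emph{International Journal of
Game Theory} 1, 11--26.

\bibitem[Song et~al.(2024)]{song2024}
Song, Y., Guo, F.~R., Chan, K.~C.~G. and Richardson, T.~S. (2024). The
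categorical instrumental variable model: Characterization, partial
identification, and statistical inference. arXiv:2405.09510.

\bibitem[Troffaes and Destercke(2011)]{troffaes2011}
Troffaes, M.~C.~M. and Destercke, S. (2011). Probability boxes on totally
preordered spaces for multivariate modelling. \emph{International Journal of
Approximate Reasoning} 52, 767--791.

\bibitem[Wasserman and Kadane(1990)]{wasserman1990}
Wasserman, L.~A. and Kadane, J.~B. (1990). Bayes' theorem for Choquet
capacities. \emph{Annals of Statistics} 18, 1328--1339.

\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\Large\bf Supplementary Appendix\end{center}

\section{Proofs of the Theorems}

\subsection{Lemmas}

For a set function $g$ on a finite set $E$ with $g(\emptyset)=0$, let
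\[
\core(g)=\{v\in\mathbb{R}^E:\ v(A)\ge g(A)\text{ for all }A\subseteq E,\ \ v(E)=g(E)\}.
\]
Given an ordering of $E$, the \emph{greedy vector} of $g$ is the unique $v$ with
$v(A)=g(A)$ for every initial segment $A$. It is linear in $g$. The first lemma
collects classical facts.

\begin{lemma}\label{lem:classic}
\begin{enumerate}
\item[(a)] \citep{edmonds1970,shapley1971} If $g$ is supermodular and
$g(\emptyset)=0$, then $\core(g)$ is the convex hull of the greedy vectors of
$g$ over all orderings.
\item[(b)] \citep{frank1982} If $g$ is supermodular, $f$ is submodular,
$g\le f$ and $g(\emptyset)=f(\emptyset)=0$, then some $v\in\mathbb{R}^E$
satisfies $g(A)\le v(A)\le f(A)$ for all $A\subseteq E$.
\item[(c)] If $g$ is supermodular, so is $A\mapsto g(E\setminus A)$. If $h(A,T)$
is supermodular on a disjoint union $E\sqcup E'$, then $\max_{T\subseteq E'}h(A,T)$
is supermodular on $E$.
\end{enumerate}
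\end{lemma}

The first claim of (c) follows from De Morgan's laws. For the second, take
maximizers $T$ and $T'$ for $A$ and $A'$, and use
$h(A,T)+h(A',T')\le h(A\cup A',T\cup T')+h(A\cap A',T\cap T')$.

Let $\cQ(x)$ be the set of arrays $q=(q_{zd})_{z,d}$, with
$q_{zd}\in\mathbb{R}^{\cR}$, such that
\begin{equation}\label{eq:Q}
q_{zd}\in\core\{B_{zd}(\cdot\mid x)\}\ \text{ for all }z,d,
\qquad \sum_dq_{0d}=\sum_dq_{1d}.
\end{equation}
The entries are nonnegative because $B_{zd}\ge0$, so $\cQ(x)$ is a bounded
polyhedron.

\begin{lemma}\label{lem:glue}
Under Assumptions~\ref{as:rand}, \ref{as:excl} and~\ref{as:conf}, a measurable
function $q(x)$ satisfies $q_{zd}(\rho\mid x)=\Pr\{D(z)=d,R=\rho\mid X=x\}$ for
some compatible law if and only if $q(x)\in\cQ(x)$ for almost every $x$.
\end{lemma}

\begin{proof}
For a compatible law, the first condition in \eqref{eq:Q} follows from
Assumptions~\ref{as:rand} and~\ref{as:conf}. Both sums in the second condition
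equal the conditional law of $R$.

Conversely, let $e(\cdot\mid x)$ be the common sum, which is a probability
vector. Draw $(X,Z)$ from its observed law and draw $R$ from $e(\cdot\mid X)$.
Given $(X,Z,R)$, draw $D(0)$ and $D(1)$ independently, with
$D(z)=d$ having probability $q_{zd}(R\mid X)/e(R\mid X)$. Set $Y(z,d)=R_d$. The
three assumptions hold by construction. We have
$q_{zd}(\cR_{dy}\mid x)\ge p_z(d,y\mid x)$ for every $y$, and both sides sum over
$y$ to $p_z(d\mid x)$. Hence equality holds, and the law reproduces the observed
distribution.
\end{proof}

\begin{lemma}\label{lem:select}
Let $M$ be a fixed matrix and $b(x)$ a measurable vector. If
$\{q:Mq\ge b(x)\}$ is nonempty and bounded for almost every $x$, then some
measurable $q(x)$ belongs to it for almost every $x$.
\end{lemma}

\begin{proof}
The set has a vertex, which equals $M_J^{-1}b_J(x)$ for a set $J$ of rows with
$M_J$ invertible. List the finitely many such $J$ in a fixed order, and use the
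first for which this point is feasible.
\end{proof}

In the next two lemmas, $x$ is fixed and suppressed. We regard $C_z$ as a set
function on the disjoint union $\cR^-\sqcup\cD$. In effect, the target stratum
is split into one copy for each decision. Note that $C_z(\emptyset,\emptyset)=0$
and $C_z(\cR^-,\cD)=1$.

\begin{lemma}[One Arm]\label{lem:one}
The function $C_z$ is supermodular. Define the linear map
$\Phi\{(q_d)_{d\in\cD}\}=(v,n)$ by $v(\rho)=\sum_dq_d(\rho)$ for $\rho\in\cR^-$
and $n(d)=q_d(r)$ for $d\in\cD$. Then the image of $\prod_d\core(B_{zd})$ under
$\Phi$ is $\core(C_z)$.
\end{lemma}

\begin{proof}
Let $\phi_d(A,T)$ equal $A\cup\{r\}$ if $d\in T$, and $A$ otherwise. Then
\begin{equation}\label{eq:phi}
C_z(A,T)=\sum_dB_{zd}\{\phi_d(A,T)\},\qquad v(A)+n(T)=\sum_dq_d\{\phi_d(A,T)\}.
\end{equation}
Each $\phi_d$ preserves unions and intersections, so $C_z$ is supermodular.
Comparing the two sums term by term shows that the image lies in $\core(C_z)$.

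For the reverse inclusion, fix an ordering of $\cR^-\sqcup\cD$. For each $d$,
order $\cR$ by putting $r$ in the position of $d$ and deleting the other
decisions. Let $q_d\in\core(B_{zd})$ be the greedy vector for this ordering. If
$(A,T)$ is an initial segment of $\cR^-\sqcup\cD$, then $\phi_d(A,T)$ is an
initial segment of the $d$th ordering, so the two sums in \eqref{eq:phi} agree.
Thus $\Phi\{(q_d)_d\}$ is the greedy vector of $C_z$. The image is convex and
contains every greedy vector, so it contains $\core(C_z)$ by
Lemma~\ref{lem:classic}(a).
\end{proof}

\begin{lemma}[Two Arms]\label{lem:two}
Suppose that $\cQ(x)$ is nonempty. Regard $G(S_1,S_0)=-\kappa(S_1,S_0\mid x)$ as
a set function on $\cD\sqcup\cD$. Then $G$ is supermodular,
$G(\emptyset,\emptyset)=G(\cD,\cD)=0$, and
\[
\core(G)=\{(-n_1,n_0):\ n_z(d)=q_{zd}(r)\text{ for all }z,d,\text{ for some }q\in\cQ(x)\}.
\]
\end{lemma}

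\begin{proof}
By Lemmas~\ref{lem:one} and~\ref{lem:classic}(c), the function
$C_0(A,S_0)+C_1(\cR^-\setminus A,S_1^c)$ is supermodular in $(A,S_1,S_0)$.
Maximizing over $A$ shows that $G$ is supermodular.

Let $q\in\cQ(x)$. By \eqref{eq:Q}, the images of the two arms under $\Phi$ are
$(v,n_0)$ and $(v,n_1)$ with the same $v$. Moreover,
$n_0(\cD)=n_1(\cD)=1-v(\cR^-)$. For every $A\subseteq\cR^-$,
Lemma~\ref{lem:one} gives
\[
C_0(A,S_0)+C_1(\cR^-\setminus A,S_1^c)\le v(\cR^-)+n_0(S_0)+n_1(S_1^c)
=1+n_0(S_0)-n_1(S_1).
\]
Hence $G(S_1,S_0)\le n_0(S_0)-n_1(S_1)$. In particular,
$G(\emptyset,\emptyset)\le0$ and $G(\cD,\cD)\le0$. The choices $A=\emptyset$ and
$A=\cR^-$, respectively, give the opposite inequalities. Both values are
therefore zero, and $(-n_1,n_0)\in\core(G)$.

Conversely, let $(-n_1,n_0)\in\core(G)$. Then $n_0(\cD)=n_1(\cD)$; call this
number $c$. For $A\subseteq\cR^-$, define
\[
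g(A)=\max_T\{C_0(A,T)-n_0(T)\},\qquad
f(A)=1-c-\max_T\{C_1(\cR^-\setminus A,T)-n_1(T)\}.
\]
By Lemma~\ref{lem:classic}(c), $g$ is supermodular and $f$ is submodular. For
all $A$, $T_0$ and $T_1$,
\[
C_0(A,T_0)+C_1(\cR^-\setminus A,T_1)-1\le G(T_1^c,T_0)\le n_0(T_0)+n_1(T_1)-c,
\]
which shows that $g\le f$. Taking $T=\emptyset$ or $T=\cD$ in the definitions
gives
\[
g(\emptyset)\ge0\ge f(\emptyset),\qquad g(\cR^-)\ge1-c\ge f(\cR^-),
\]
and these must all be equalities because $g\le f$.
Lemma~\ref{lem:classic}(b) now provides $v$ with $g\le v\le f$, and so
$v(\cR^-)=1-c$. The inequality $v\ge g$ says that $(v,n_0)\in\core(C_0)$. Since
$v(\cR^-\setminus A)=1-c-v(A)$, the inequality $v\le f$ says that
$(v,n_1)\in\core(C_1)$. By Lemma~\ref{lem:one}, there are
$q_{zd}\in\core(B_{zd})$ with $\Phi\{(q_{zd})_d\}=(v,n_z)$ for $z=0,1$. In both
arms, $\sum_dq_{zd}$ equals $v$ on $\cR^-$ and $c$ at $r$. Hence $q\in\cQ(x)$.
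\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use Theorem~\ref{thm:joint}, whose proof in Appendix~\ref{app:joint} relies
only on the lemmas. For a compatible law, put
\[
N=n_1(S)-n_0(S),\qquad a=n_0(S)+n_1(S^c),\qquad b=n_1(S)+n_0(S^c).
\]
Then $a,b\ge0$ and $\pi=a+N=b-N$. Because $n_0(\cD)=n_1(\cD)$, we have
$n_1(S)-n_0(\cD)=-n_1(S^c)$ and $n_1(\cD)-n_0(S)=n_0(S^c)$.
Theorem~\ref{thm:joint} therefore gives $N\le N^*$, $a\ge a^*$ and $b\le b^*$,
where
\[
N^*=\kappa(S,S),\qquad a^*=-\kappa(\emptyset,S)-\kappa(S,\cD),\qquad
b^*=\kappa(S,\emptyset)+\kappa(\cD,S).
\]
Apply the second part of that theorem to the two chains
\[
(\emptyset,S)\subseteq(S,S)\subseteq(S,\cD),\qquad
(S,\emptyset)\subseteq(S,S)\subseteq(\cD,S).
\]
The first yields a compatible law with $(N,a)=(N^*,a^*)$, and the second yields
one with $(N,b)=(N^*,b^*)$. In particular, $a^*,b^*\ge0$. We now maximize
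$N/\pi$ over compatible laws with $\pi>0$.

\emph{Case 1: $N^*>0$.} If $N\le0$, the ratio is nonpositive. If $N>0$, then
$N/(N+a)\le N^*/(N^*+a^*)=U(S)$. The first law attains this value and has
$\pi\ge N^*>0$.

\emph{Case 2: $N^*<0$.} Here $|N|\ge|N^*|>0$, so
\[
\frac N\pi=-\frac{|N|}{|N|+b}\le-\frac{|N^*|}{|N^*|+b^*}=U(S).
\]
The second law attains this value and has $\pi\ge|N^*|>0$.

\emph{Case 3: $N^*=0$.} If $b^*>0$, the ratio is at most $0=U(S)$, and the
second law attains $0$ with $\pi=b^*>0$. If $b^*=0$, every compatible law has
$b=0$ and hence $N=-\pi$. The ratio is then $-1=U(S)$ whenever it is defined, as
it is for the true law.

Thus $U(S)$ is the maximum. Since $\APCE(S,r)=-\APCE(S^c,r)$, the minimum is
$-U(S^c)$. The attainable pairs $(n_0,n_1)$ with $\pi>0$ form a convex set on
which the ratio is continuous, so every intermediate value is attained. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}
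\label{app:joint}

Write $G_x=-\kappa(\cdot,\cdot\mid x)$ and $\bar G=\E(G_X)=-\kappa$. The true law
is compatible, so $\cQ(x)$ is nonempty for almost every $x$. By
Lemma~\ref{lem:two}, $\bar G$ is supermodular and vanishes at
$(\emptyset,\emptyset)$ and $(\cD,\cD)$. The set displayed in the theorem is thus
$\{(n_0,n_1):(-n_1,n_0)\in\core(\bar G)\}$. Every compatible law gives a point of
this set, by Lemmas~\ref{lem:glue} and~\ref{lem:two} and averaging over $X$.

For the converse, fix an ordering of $\cD\sqcup\cD$ and let $w(x)$ be the greedy
vector of $G_x$. It is bounded and measurable. By Lemmas~\ref{lem:classic}(a)
and~\ref{lem:two}, the set
\[
\bigl\{q\in\cQ(x):\ \bigl((-q_{1d}(r))_d,\ (q_{0d}(r))_d\bigr)=w(x)\bigr\}
\]
is nonempty for almost every $x$. It is bounded, and only the right-hand sides
of its defining constraints depend on $x$. Lemmas~\ref{lem:select}
and~\ref{lem:glue} yield a compatible law with $(-n_1,n_0)=\E\{w(X)\}$. By
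linearity, this is the greedy vector of $\bar G$ for the same ordering.

Each $\cQ(x)$ is convex, so the attainable set is convex by
Lemma~\ref{lem:glue}. It therefore contains $\core(\bar G)$ by
Lemma~\ref{lem:classic}(a). Finally, the members of any chain of subsets of
$\cD\sqcup\cD$ are initial segments of one ordering. The law constructed for that
ordering attains equality for all of them. \qed

\subsection{Proofs of Theorem~\ref{thm:sign} and Corollary~\ref{cor:sign}}
\label{app:sign}

Suppose that $r$ separates $S$. For $\rho\ne r$, the vertices $(d,\rho_d)$,
$d\in\cD$, lie in one component, so $\bone\{(d,\rho_d)\in K\}$ does not depend on
$d$. For $\rho=r$, this indicator equals $\bone\{d\in S\}$ by separation.
Consequently,
\begin{multline*}
\bone\{(D(1),Y(D(1)))\in K\}-\bone\{(D(0),Y(D(0)))\in K\}\\
=\bone\{R=r\}\bigl[\bone\{D(1)\in S\}-\bone\{D(0)\in S\}\bigr].
\end{multline*}
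Taking expectations and using Assumption~\ref{as:rand} gives \eqref{eq:sign}.
Since $\pi>0$, the sign is identified.

Now suppose that $r$ does not separate $S$. There is a path
$(d_0,y_0),\ldots,(d_m,y_m)$ with $d_0\in S$, $d_m\notin S$, $y_0=r_{d_0}$ and
$y_m=r_{d_m}$. Let $\rho^j\in\cR^-$ be a stratum that produces its $j$th edge.
Writing $\delta$ for a point mass, define a signed measure on $\cD\times\cR$ by
\[
h=\delta_{(d_0,r)}-\delta_{(d_m,r)}
+\sum_{j=1}^m\bigl\{\delta_{(d_j,\rho^j)}-\delta_{(d_{j-1},\rho^j)}\bigr\}.
\]
Its marginal on $\cR$ is zero. Its image under $(d,\rho)\mapsto(d,\rho_d)$ is
also zero, because the image of the sum telescopes to
$\delta_{(d_m,y_m)}-\delta_{(d_0,y_0)}$.

Let $\mu$ be the uniform law on $\cD\times\cR$. Independently of $(X,Z)$, give
$(D(0),R)$ the law $\mu$ and $(D(1),R)$ the law $\mu+\varepsilon h$, with the two
decisions conditionally independent given $R$. This is possible for all small
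$|\varepsilon|$. The observed distribution does not depend on $\varepsilon$, while
$\APCE(S,r)=\varepsilon|\cR|$ takes both signs. This proves the theorem.

For the corollary, first let $1\le r\le k$. Stratum $0$ connects all vertices
$(d,0)$, and stratum $k+1$ connects all vertices $(d,1)$. If $k=1$, there are no
other strata in $\cR^-$, so $(0,1)$ and $(1,0)$ lie in different components. If
$k\ge2$, another preventable stratum joins $(0,1)$ to $(k,0)$, and
$\mathcal G_r$ is connected. Next let $r=0$. The vertex $(0,0)$ is isolated,
whereas stratum $1$ connects $(1,0),\ldots,(k,0)$. Hence $r$ separates exactly
$\{0\}$ and its complement. Likewise, for $r=k+1$ the vertex $(k,1)$ is isolated,
and stratum $k$ connects $(0,1),\ldots,(k-1,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:ordinal}}
\label{app:ordinal}

(a) We suppress $x$. Under monotonicity, $\cR_{d0}=[0,d]$, which contains $r$
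exactly when $d\ge r$. Similarly, $\cR_{d1}=[d+1,k+1]$ contains $r$ exactly when
$d<r$. Let $(A_0,A_1)$ be a partition of $\cR^-$, with empty parts allowed. By
\eqref{eq:free} and \eqref{eq:C}, the cell $(d,y)$ contributes $p_z(d,y)$ to
$C_z(A_z,T_z)$ if and only if
\[
\cR_{dy}\setminus\{r\}\subseteq A_z,\qquad\text{and either }r\notin\cR_{dy}\text{ or }d\in T_z.
\]
Both $0$ and $k+1$ belong to $\cR^-$. Let $0\in A_i$ and $k+1\in A_j$. Cells with
$y=0$ can contribute only in arm $i$, and cells with $y=1$ only in arm $j$.
Therefore
\[
C_0(A_0,T_0)+C_1(A_1,T_1)=L_i^{T_i}(s)+H_j^{T_j}(t),
\]
where $s$ is the largest $d\in\cD$ with $[0,d]\setminus\{r\}\subseteq A_i$, and
$t$ is the smallest $d\in\cD$ with $[d+1,k+1]\setminus\{r\}\subseteq A_j$.

The function $L_i^{T_i}$ is nondecreasing and $H_j^{T_j}$ is nonincreasing. If
$i=j$, the sum is at most the term for $(i,i,k,0)$. If $i\ne j$, then
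$[0,s]\cap[t+1,k+1]\subseteq\{r\}$. So either $(s,t)=(r,r-1)$, or $s\le t$ and
the sum is at most the term for $(i,j,t,t)$. Conversely, each listed term is at
most the value of some partition. Take $A_z=\cR^-$ for $(z,z,k,0)$, take
$A_z=[0,t]\setminus\{r\}$ for $(z,1-z,t,t)$, and take $A_z=[0,r-1]$ for
$(z,1-z,r,r-1)$.

(b) Since $L_z^T\le L_z$ and $H_z^T\le H_z$, every term with $i\ne j$ is less
than one. The term for $(z,z,k,0)$ sums all cells of arm $z$ except one cell for
each $d\notin T_z$. It is thus at most one, with equality exactly when
$T_z=\cD$. For $\emptyset\ne S\subsetneq\cD$, it follows that
$\kappa(S,S\mid x)>0$ and $\kappa(\emptyset,S\mid x)=\kappa(S,\cD\mid x)=0$ for
almost every $x$. Hence $U(S)=1$. The same argument gives $U(S^c)=1$. \qed

\subsection{Proof of Theorem~\ref{thm:sens}}
\label{app:sens}

We suppress $x$. The condition $\ell_{zd}\le u_{zd}$ is clearly necessary for
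Assumption~\ref{as:band}, so we assume it.

\emph{Step 1: the bands form a core.} If $p_z(d)=0$, there is nothing to check.
Otherwise, drop the subscripts $zd$. Both $\ell$ and $u$ are nonincreasing. We
have $\ell(d)\ge m_z(d)\ge u(d)$, so both equal $m_z(d)$. For $\omega$ uniform on
$(0,1)$, define the nonempty random set of strata
\[
I=\bigl[\,\#\{t\in\cD:\ell(t)>\omega\},\ \#\{t\in\cD:u(t)>\omega\}\,\bigr].
\]
Then $I\subseteq[a,b]$ if and only if $u(b)\le\omega<\ell(a-1)$. Also,
$I\subseteq A$ if and only if $I$ lies in one of the runs of $A$, and these
events are disjoint. Hence $B(A)=p_z(d)\Pr(I\subseteq A)$, which is supermodular
because $A\mapsto\bone\{I\subseteq A\}$ is. Equation~\eqref{eq:band} gives the
values required by Assumption~\ref{as:conf} at $\emptyset$, $[0,d]$, $[d+1,k+1]$
and $\cR$.

Let $\nu$ be a law on $\cR$. If $\ell(t)\le\nu([t+1,k+1])\le u(t)$ for all $t$,
then $\nu([a,b])\ge\max\{\ell(a-1)-u(b),0\}$. Summing over runs gives
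$p_z(d)\nu\in\core(B)$. Conversely, the core inequalities for $[t+1,k+1]$ and
$[0,t]$ are the two band inequalities at $t$. This proves the equivalence in
part (b).

\emph{Step 2: the recursion.} By induction, $V(a)$ is the largest total of
$\beta$ over partitions of $[0,a-1]$ into intervals. Likewise, $W(b)$ is the
largest total over partitions of $[b+1,k+1]$.

Take a term on the right of \eqref{eq:dp} and optimal partitions for $V(a)$ and
$W(b)$. Add each of their intervals to $A_z$, where $z$ is an arm attaining the
maximum that defines $\beta$ for that interval. This produces a partition of
$\cR^-$ into two sets. Each $B_{zd}$ is supermodular and vanishes at
$\emptyset$, so it is superadditive on disjoint sets. The value of this
partition in the maximum in \eqref{eq:kappa} is therefore at least the chosen
term.

Conversely, take a partition $(A_0',A_1')$ of $\cR^-$. Let $a\le r$ be the
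smallest index such that $[a,r-1]$ lies in one part, and let $b\ge r$ be the
largest such that $[r+1,b]$ lies in one part. If $a>0$, then $a<r$, and $a-1$
and $a$ lie in different parts. If $b<k+1$, then $b>r$, and $b$ and $b+1$ lie in
different parts. Thus every run of $A_z'$ or of $A_z'\cup\{r\}$ lies within one
of $[0,a-1]$, $[a,b]$ and $[b+1,k+1]$. Outside $[a,b]$, these two sets have the
same runs, and the runs for $z=0,1$ together partition the two outer blocks.
Since \eqref{eq:band} is additive over runs,
\[
C_0(A_0',S_0)+C_1(A_1',S_1^c)\le
V(a)+W(b)+C_0(A_0'\cap[a,b],S_0)+C_1(A_1'\cap[a,b],S_1^c).
\]
The right-hand side is a term of \eqref{eq:dp}, which proves that equation. There
are $O(k^2)$ values of $\beta$ and $O(k^2)$ terms. Each takes $O(k)$ operations
because the sets involved have at most two runs.

\emph{Step 3: compatibility.} Let $\bar B_z=\sum_dB_{zd}$. Superadditivity and
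additivity over runs, used as in Step~2, give
\[
V(k+2)=\max_{A\subseteq\cR}\{\bar B_0(A)+\bar B_1(\cR\setminus A)\}.
\]
If $\cQ(x)$ is nonempty, the common law of $R$ dominates both $\bar B_0$ and
$\bar B_1$, so $V(k+2)\le1$. Conversely, suppose that $V(k+2)\le1$. Apply
Lemma~\ref{lem:classic}(b) to $g=\bar B_0$ and
$f(A)=1-\bar B_1(\cR\setminus A)$. The resulting vector $v$ has $v(\cR)=1$ and
lies in the cores of both $\bar B_0$ and $\bar B_1$. Each greedy vector of
$\bar B_z$ is a sum of greedy vectors of the $B_{zd}$. By
Lemma~\ref{lem:classic}(a), we can therefore write $v=\sum_dq_{zd}$ with
$q_{zd}\in\core(B_{zd})$ for $z=0,1$. Hence $\cQ(x)$ is nonempty.
Lemmas~\ref{lem:glue} and~\ref{lem:select}, together with Step~1, now give part
(a). \qed

\end{document}
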